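# A Short Convergence Proof for the Dwindling Filter Line Search Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main convergence theorem for the dwindling filter line search method of Chen and Sun. The objective is twice continuously differentiable with a compact initial level set, and the run has infinitely many filter iterations and finitely many negative curvature iterations. The theorem says that the gradient norms have lower limit zero, and that the limit of the iterates, if it exists, is a second-order critical point. Our proof consists of one Taylor estimate and the pigeonhole principle, and needs no additional assumption. We also treat the other two types of infinite run, for which the statements in Chen and Sun's 2011 preprint fail as printed. Under added conditions on the negative curvature directions and their initial step-lengths, we prove that every infinite run has a second-order critical limit point.

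**Keywords:** filter method, line search, negative curvature direction, second-order critical point, pigeonhole principle.

**MSC(2010):** 65K05, 90C30

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ has a continuous gradient $g$ and a continuous Hessian $H$. Norms are Euclidean, and $f_k,g_k,H_k$ denote values at the iterate $x_k$. A point $x^*$ is *second-order critical* if $g(x^*)=0$ and $H(x^*)$ is positive semidefinite.

Filters originate with Fletcher and Leyffer [5]. The multidimensional filter is due to Gould, Leyffer and Toint [6], and Gould, Sainvitu and Toint [8] applied it to (1.1) in a trust-region method. Fatemi and Mahdavi-Amiri [3] gave a modified trust-region method all of whose limit points are first-order critical.

Second-order line searches go back to McCormick [9] and to Moré and Sorensen [10]. They work with a gradient-related direction $s_k$, for which

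$$g_k^\top s_k\le -c_1\|g_k\|^2,\qquad \|s_k\|\le c_2\|g_k\| \tag{1.2}$$

with constants $c_1,c_2>0$, and a negative curvature direction $d_k$, for which

$$\begin{gathered} g_k^\top d_k\le0,\qquad d_k^\top H_kd_k\le0,\\ d_k^\top H_kd_k\to0\ \text{ implies }\ \min[0,\lambda_{\min}(H_k)]\to0 .\end{gathered}\tag{1.3}$$

Gould, Lucidi, Roma and Toint [7] select one of the two directions at each iteration. Chen and Sun [2] combined this selection with a filter whose envelope shrinks with the step-length.

The analysis in [2] has three cases, and our Theorems 4.2–4.4 are numbered to match. The main case is Theorem 4.4, the only one in which the filter accepts infinitely many points and the only one not referred to [7]. We prove it under its original hypotheses. The proof in [2] extracts convergent subsequences of gradients, iterates and normalized directions, shows that the corresponding step-lengths vanish, and passes to the limit in a rejected line search test. We replace all of this by two facts: the step-lengths along $s_k$ are bounded below, and accepted gradients of norm at least $\epsilon$ occupy different cells of a fixed grid.

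Both facts have classical sources. The first is the usual estimate for Armijo backtracking [1, 11]; see [12] for such bounds in second-order methods. The second is a counting form of the fixed-envelope argument of [6, 8], close to the area argument of [4]. Our contribution is to observe that together they prove the theorem.

For the other two cases we give direct proofs, along the lines of [7, 9, 10]. These cases need extra hypotheses, and Theorem 4.2 also needs a weaker conclusion, as we show by examples. All comparisons and statement numbers refer to the January 2011 preprint of [2]; we have not examined the full text of the journal version.

Section 2 treats the filter and Section 3 recalls the algorithm. The convergence proofs are in Section 4, the examples in Section 5, and conclusions in Section 6.

## 2 The dwindling multidimensional filter technique

### 2.1 Motivation

A fixed envelope keeps accepted gradients apart, so only finitely many fit in a bounded region away from the origin. A dwindling envelope would lose this property if the step-lengths tended to zero. In the algorithm of [2] they cannot, because the filter can only end a backtracking search earlier than the Armijo test would. It is therefore enough to count the entries accepted with step-lengths above a fixed bound.

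### 2.2 The filter and a counting lemma

Fix $\gamma_g>0$ and a nondecreasing function $\phi$ on $[0,1]$ that is positive on $(0,1]$. In [2], $\phi$ is also continuous with $\phi(\alpha)=o(\alpha)$; we use neither property.

**Definition 2.1.** *A filter $\mathcal F$ is a finite list of vectors in $\mathbb R^n$. A vector $v$ is acceptable to $\mathcal F$ with step-length $\alpha$ if*

$$\forall\, w\in\mathcal F\quad \exists\, j:\qquad |v_j|\le |w_j|-\gamma_g\phi(\alpha)\|w\|. \tag{2.1}$$

*When $v$ is added to $\mathcal F$, the entries $w$ with $|w_j|>|v_j|$ for all $j$ are deleted.*

**Lemma 2.2.** *Suppose that $v^1,\dots,v^N$ are successively accepted and added to an initially empty filter, with step-lengths at least $\underline\alpha>0$, and that $0<\epsilon\le\|v^i\|\le G$ for all $i$. Then*

$$N\le(1+G/\delta)^n,\qquad\text{where }\ \delta=\gamma_g\phi(\underline\alpha)\epsilon .$$

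*Proof.* Let $p<r$. An entry is deleted only in favor of one with smaller absolute components. So when $v^r$ is tested, the filter contains some $w$ with $|w_j|\le|v^p_j|$ for all $j$. By (2.1), $|v^r_j|\le|v^p_j|-\delta$ for some $j$. Hence the $N$ vectors $\big(\lfloor |v^i_j|/\delta\rfloor\big)_{j=1}^n$ are distinct elements of $\{0,\dots,\lfloor G/\delta\rfloor\}^n$. □

## 3 The dwindling filter line search algorithm

Put $q_k(s)=g_k^\top s+\frac12s^\top H_ks$ and $u_k=d_k/\|d_k\|$. The normalization of a zero vector is taken to be zero. The method of [2] is as follows.

**Algorithm 3.1.**

**Step 0.** Choose $x_0$, $F_0\ge f_0$, $\mu\in(0,\frac12)$, $\beta\in(0,1)$, $\tau>0$ and $\varepsilon\ge0$. Set $k=0$, $\mathcal F=\emptyset$ and `nonconvex = False`.

**Step 1.** Stop if $\|g_k\|\le\varepsilon$ and `nonconvex = False`.

**Step 2.** Choose $s_k,d_k$ satisfying (1.2) and (1.3). Set `nonconvex = False` if $H_k$ is positive semidefinite, and `True` otherwise.

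**Step 3.** Go to Step 4 if

$$g_k^\top s_k/\|s_k\|\le\tau q_k(u_k), \tag{3.1}$$

and to Step 5 otherwise.

**Step 4.** Let $\alpha_k$ be the first $\alpha$ among $1,\beta,\beta^2,\dots$ for which $x^+=x_k+\alpha s_k$ passes one of two tests.

(a) *Truncated Newton iteration:*
$$f(x^+)\le f_k+\mu\Big(\alpha g_k^\top s_k+\tfrac12\alpha^2\min[0,s_k^\top H_ks_k]\Big). \tag{3.2}$$

(b) *Filter iteration:* `nonconvex = False`, $f(x^+)<F_k$, and $g(x^+)$ is acceptable to $\mathcal F$ with step-length $\alpha$. In this case add $g(x^+)$ to $\mathcal F$.

Set $x_{k+1}=x^+$ and $F_{k+1}=F_k$, increase $k$, and return to Step 1.

**Step 5.** *Negative curvature iteration.* Choose $\eta_k>0$. Let $\alpha_k$ be the first $\alpha$ among $\eta_k,\eta_k\beta,\eta_k\beta^2,\dots$ with

$$f(x_k+\alpha d_k)\le f_k+\mu q_k(\alpha d_k). \tag{3.3}$$

Set $x_{k+1}=x_k+\alpha_kd_k$ and $F_{k+1}=f_{k+1}$, reset $\mathcal F=\emptyset$, increase $k$, and return to Step 1.

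**Remark 1.** The rule suggested in [2] takes $\eta_k$ to be the step-length of the previous negative curvature iteration.

**Remark 2.** We allow $\varepsilon=0$, the relevant case for asymptotic statements. If both tests in Step 4 are passed, the iteration may be assigned to either type.

## 4 Convergence analysis

As in the analysis of [2], we take $F_0=f_0$, consider a run that does not stop, and assume:

**A1** $f$ is twice continuously differentiable on $\mathbb R^n$.

**A2** $\Omega=\{x: f(x)\le f_0\}$ is compact.

Let $\mathcal K^N$, $\mathcal K^F$ and $\mathcal K^L$ index the truncated Newton, filter and negative curvature iterations. Tests (3.2) and (3.3) give $f_{k+1}\le f_k$, and a filter iteration gives $f_{k+1}<F_k$. By induction, $f_k\le F_k$ and $F_{k+1}\le F_k$. Thus all iterates lie in $\Omega$, and $\{F_k\}$ converges.

Let $G=\max_\Omega\|g\|$. Let $M>0$ bound $\|H\|$ on the compact set $\Omega'$ of points within distance $1+c_2G$ of $\Omega$.

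**Lemma 4.1.** *Under A1–A2, every execution of Step 4 ends with*

$$\alpha_k\ge\underline\alpha:=\min\Big\{1,\ \frac{\beta(1-\mu)c_1}{Mc_2^2}\Big\}.$$

*Proof.* For $0<\alpha\le1$, Taylor's theorem and (1.2) show that the left side of (3.2) minus its right side is at most

$$(1-\mu)\alpha g_k^\top s_k+M\alpha^2\|s_k\|^2\le\alpha\|g_k\|^2\big(Mc_2^2\alpha-(1-\mu)c_1\big).$$

So no trial value $\alpha\le(1-\mu)c_1/(Mc_2^2)$ is rejected. Since either $\alpha_k=1$ or $\alpha_k/\beta$ was rejected, the bound follows. □

Lemmas 2.2 and 4.1 are all that the main result, Theorem 4.4, requires. The next two assumptions, and the notation after them, serve only the other cases and the final corollary.

**A3** There is $\kappa\ge1$ with $1/\kappa\le\|d_k\|\le\kappa$ whenever $d_k\ne0$, and the implication in (1.3) holds along every subsequence.

**A4** Either $\inf_{k\in\mathcal K^L}\eta_k>0$, or $\eta_k$ follows the rule of Remark 1.

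Put $\sigma_k=-q_k(u_k)$. Both terms of $q_k(u_k)$ are nonpositive, so for $t\ge0$

$$q_k(tu_k)\le-\sigma_k\min(t,t^2),\qquad |d_k^\top H_kd_k|\le2\sigma_k\|d_k\|^2. \tag{4.1}$$

By (1.2), $-g_k^\top s_k/\|s_k\|$ lies between $(c_1/c_2)\|g_k\|$ and $\|g_k\|$. Hence (3.1) gives

$$\tau\sigma_k\le\|g_k\|\quad(k\notin\mathcal K^L),\qquad \tau\sigma_k>(c_1/c_2)\|g_k\|\quad(k\in\mathcal K^L). \tag{4.2}$$

We begin with infinitely many negative curvature iterations.

**Theorem 4.2.** *Suppose that A1–A4 hold and $|\mathcal K^L|=\infty$. Then there is an infinite set $\mathcal K\subseteq\mathcal K^L$ such that every limit point of $\{x_k\}_{k\in\mathcal K}$ is second-order critical. If $\inf\eta_k>0$, one may take $\mathcal K=\mathcal K^L$.*

*Proof.* If $\inf\eta_k>0$, let $\mathcal K=\mathcal K^L$. Otherwise let $\mathcal K=\{k\in\mathcal K^L:\alpha_k<\eta_k\}$. This set is infinite, since the rule of Remark 1 would otherwise make $\eta_k$ eventually constant. By (4.1), (4.2) and A3, it suffices to show that $\sigma_k\to0$ along $\mathcal K$.

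Suppose that $\sigma_k\ge\sigma>0$ for infinitely many $k\in\mathcal K$, and consider only these $k$. With $t_k=\alpha_k\|d_k\|$, (3.3) and (4.1) give

$$F_k-F_{k+1}\ge f_k-f_{k+1}\ge\mu\sigma\min(t_k,t_k^2).$$

Hence $t_k\to0$, and $\alpha_k\to0$ by A3. For either choice of $\mathcal K$, it follows that $\alpha_k<\eta_k$ for large $k$, so the trial point $x_k+(t_k/\beta)u_k$ was rejected. But $H$ is uniformly continuous on $\Omega'$, so as $t\downarrow0$, uniformly in $k$,

$$f(x_k+tu_k)-f_k-\mu q_k(tu_k)\le-(1-\mu)\sigma t^2+o(t^2).$$

The right side is negative for small $t$, which contradicts the rejection. □

The last estimate also shows that the search in Step 5 always ends, since $\sigma_k>0$ there by (4.2). Next we consider runs in which all late iterations are truncated Newton iterations.

**Theorem 4.3.** *Suppose that A1–A2 hold and that $\mathcal K^L$ and $\mathcal K^F$ are finite. Then $g_k\to0$. If $\{d_k\}$ is bounded, every limit point of $\{x_k\}$ is second-order critical.*

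*Proof.* For large $k$, (3.2), (1.2) and Lemma 4.1 give $f_k-f_{k+1}\ge\mu\underline\alpha c_1\|g_k\|^2$. As $f$ is bounded below on $\Omega$, we get $g_k\to0$, and then $\sigma_k\to0$ by (4.2). If $\{d_k\}$ is bounded, (4.1) gives $d_k^\top H_kd_k\to0$, and (1.3) applies. □

We come to the main theorem.

**Theorem 4.4.** *Suppose that A1–A2 hold, $|\mathcal K^L|<\infty$ and $|\mathcal K^F|=\infty$. Then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{4.3}$$

*If $\{x_k\}$ converges to $x^*$, then $x^*$ is second-order critical.*

*Proof.* Consider the infinitely many gradients added to the filter after its last reset (or from the start, if there is no reset). Their norms are at most $G$, and by Lemma 4.1 they are accepted with step-lengths at least $\underline\alpha$. By Lemma 2.2, their norms have infimum zero. None of them is zero, for Step 1 would then stop the run. This proves (4.3).

If $x_k\to x^*$, then $g(x^*)=0$ by (4.3). Also $H(x^*)$ is positive semidefinite, because $H_k$ is so for every $k\in\mathcal K^F$. □

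**Remark 3.** The argument is quantitative. If $\varepsilon>0$, every filter entry in a run that does not stop has norm greater than $\varepsilon$. At most $\big(1+G/(\gamma_g\phi(\underline\alpha)\varepsilon)\big)^n$ filter iterations can then occur without a reset, so the case of Theorem 4.4 arises only for $\varepsilon=0$.

The three cases combine into one statement, which does not assume that the iterates converge.

**Corollary 4.5.** *Under A1–A4, every infinite run has a second-order critical limit point.*

*Proof.* If $\mathcal K^L$ is infinite, use Theorem 4.2 and the compactness of $\Omega$. Otherwise Theorem 4.3 or 4.4 gives a subsequence along which $g_k\to0$. Along it, $\sigma_k\to0$ by (4.2), so $\min[0,\lambda_{\min}(H_k)]\to0$ by (4.1) and A3. Take any limit point of this subsequence. □

## 5 Examples

Theorems 4.2 and 4.3 of [2] assert that the iterates converge to second-order critical points, assuming only A1–A2, (1.2) and (1.3). The following examples explain why our versions differ. In each, $f$ is coercive, $\tau=2$, $\varepsilon=0$, and $\mu\in(0,\frac12)$ is arbitrary. When $n=1$, $d_k\neq0$ and $g_k\ne0$, condition (3.1) reads $-|g_k|\le-2|g_k|+H_k$ with $H_k\le 0$, so Step 5 is executed.

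**Example 5.1** (Theorem 4.2 fails without A4). Let $f(x)=x^4-6x^2$, $x_0=\frac14$, $s_k=-g_k$, $d_k=1$ and $\eta_k=2^{-k-3}$. On $[\frac14,\frac12]$ we have $f'<0$ and $f''\le-9$. For $x_k$ in this interval and $0<\alpha\le\frac18$,

$$f(x_k+\alpha)-f_k-\mu q_k(\alpha)\le\big(-\tfrac94+2\alpha+\alpha^2\big)\alpha^2<0 .$$

So every iteration executes Step 5 with $\alpha_k=\eta_k$. Conditions (1.2), (1.3) and A3 hold, but $x_k\to\frac12$, which is not critical.

**Example 5.2** (Theorem 4.3 fails for unbounded $d_k$). Let $f(y,z)=8y^2-\frac12z^2+z^4$. At $x_k=(2^{-k},0)$ we have $g_k=(16\cdot2^{-k},0)$ and $H_k=\operatorname{diag}(16,-1)$. Take

$$s_k=-g_k/32,\qquad d_k=\big(-2^k,\ \sqrt{16\cdot4^k+1}\,\big).$$

Then $g_k^\top d_k=-16$ and $d_k^\top H_kd_k=-1$, so (1.3) holds. Since $\|d_k\|>4\cdot2^k$, we have $2\sigma_k<10\cdot2^{-k}<\|g_k\|$, and (3.1) holds. The unit step along $s_k$ leads to $x_{k+1}$. It reduces $f$ by $6\cdot4^{-k}$, while (3.2) requires only $8\mu\cdot4^{-k}$. Thus $\mathcal K^L=\mathcal K^F=\emptyset$, and the run converges to the saddle point $0$.

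**Example 5.3** (Under A1–A4, some limit points may be noncritical). Define the $C^2$ function

$$f(x)=\int_x^0t^4\sin^2(\pi/t)\,dt\quad(x<0),\qquad f(x)=x^4-x^3\quad(x\ge0).$$

For $j\ge1$ put $z_j=-1/j$ and $\ell_j=\frac12\big(f(z_j)+f(z_{j+1})\big)$. The values $f(z_j)\le\frac15$ decrease strictly to $0$. Also $f'(z_j)=f''(z_j)=0$ and $f'''(z_j)=-2\pi^2$. We can therefore choose $a_j\in(z_j,z_{j+1})$ so close to $z_j$ that

$$f'(a_j)<0,\qquad f''(a_j)<0,\qquad \ell_j\le f(a_j)+3f'(a_j)+\tfrac92f''(a_j).$$

Let $b_j\in(1,2)$ solve $f(b_j)=\ell_j$. Then $a_1,b_1,a_2,b_2,\dots$ is a run, with the following choices.

- At $a_j$, take $s_k=-g_k$, $d_k=b_j-a_j\in(1,3)$ and $\eta_k=1$. Step 5 accepts $\alpha_k=1$ by the last inequality above, empties the filter, and sets $F_{k+1}=\ell_j$.
- At $b_j$, where $f''>0$ and $1<f'<20$, take $d_k=0$ and $s_k=a_{j+1}-b_j\in(-3,-1)$. Step 4 accepts $\alpha_k=1$, because the filter is empty and $f(a_{j+1})<\ell_j$.

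Condition (1.2) holds with $c_1=\frac1{20}$ and $c_2=3$. Since $\min[0,H_k]\to0$, (1.3) and A3 hold, and so do both alternatives in A4. Yet $b_j\to1$ and $f'(1)=1$. Hence Theorem 4.2 cannot be extended to all limit points of the whole sequence.

## 6 Conclusions

Along gradient-related directions, the factor $\phi(\alpha_k)$ in the envelope never falls below the constant $\phi(\underline\alpha)$. The main theorem of Chen and Sun then follows by counting grid cells, under its original assumptions. With the added assumptions A3 and A4, every infinite run has a second-order critical limit point, although other limit points need not be critical.
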